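\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}_{p,c}(A)}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Sharp H\"older exponents for parametric fixed point problems\\
with uniformly rotund graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.} We study set-valued self-mappings of a $C^{1,\beta}$ convex body in $\R^n$
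whose graphs are uniformly rotund of power type $p$, with a fixed constant. The known
estimate for their fixed point sets, in the uniform Hausdorff distance between mappings,
has H\"older exponent $1/p$. We prove that fixed points can be selected with the larger
exponent $1/(p-\beta)$, and that the solution mapping is lower semicontinuous at this rate.
In particular, for $p=2$ there is a Lipschitz selection on the Euclidean ball. For all
$n\ge2$, $p\ge2$ and $0<\beta\le1$ we construct a body, and mappings on it, for which
both exponents are best possible. We also obtain the optimal modulus of continuity, up to
constants, for selections of approximate solutions. The results are applied to Stackelberg
and vector quasi-equilibrium problems with constraints of this type.
\end{minipage}
\end{center}

\section{Introduction}
Stability results for quasi-equilibrium problems often require the fixed point set of the
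constraint mapping to be lower semicontinuous in the parameter, see \cite{AK}. Fixed point
sets satisfy Lipschitz estimates under contraction or metric regularity assumptions
\cite{DF,Lim,Rob}. Han and Huang \cite{HH} proposed a geometric assumption instead. They
derived the lower semicontinuity of the solution mapping from the rotundity of the graph,
treated approximate solutions as well, and used Michael's theorem to get a continuous
response of the follower in a Stackelberg game. Their results give no rate. For graphs which
are uniformly rotund of power type $p$, a rate follows from a theorem of Balashov and
Repov\v{s} \cite{BR} on intersections of convex sets: the fixed point set, and hence its
Steiner point, is H\"older continuous with exponent $1/p$. This exponent is at most $1/2$,
and it is optimal for general intersections. The graph of a self-mapping and the diagonal,
however, are not a general pair of convex sets. This leads to the following question: how
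much regularity of the solutions does rotundity really give?

We answer this question for graphs of power type $p\ge2$ over convex bodies in $\R^n$ of
class $C^{1,\beta}$, $0<\beta\le1$. Both the rate of lower semicontinuity and the regularity
of selections are governed by the exponent
$$\alpha=\frac1{p-\beta}.$$
For $\ve$-approximate solutions, the best Lipschitz constant of a selection has order
$\ve^{-(p-1-\beta)/p}$ as $\ve\to0$. The upper bounds hold on every such body and need no
contraction or Slater condition. The matching lower bounds are proved for $n\ge2$ on one
explicit body for each $\beta$, which is a ball when $\beta=1$. On the same body the whole
solution set is no better than $1/p$-H\"older. Thus, for $p=2$ on a ball, the solution set
may grow like the square root of the perturbation, and yet it has a Lipschitz selection.
Section 2 collects the definitions and tools. Section 3 contains the upper bounds
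(Theorems \ref{T1} and \ref{T2}) and the examples (Theorem \ref{T3}). Section 4 returns to
the two applications considered in \cite{HH}.

\section{Preliminaries}
In what follows, $|\cdot|$ is the Euclidean norm, $B$ is the closed unit ball of the space
in question, and $H$ is the Hausdorff distance. We fix $p\ge2$ and $0<\beta\le1$, and put
$\alpha=1/(p-\beta)\le1$. Let $A\subset\R^n$ be a convex body, that is, a compact convex set
with nonempty interior. All set-valued mappings have nonempty values. For $T:A\to2^A$ and
$\ve\ge0$, the sets of solutions and of $\ve$-approximate solutions of the fixed point
problem are
$$S(T)=\{x\in A:x\in T(x)\},\qquad E(T,\ve)=\{x\in A:d(x,T(x))\le\ve\}.$$
We regard $T$ itself as the parameter and measure perturbations by
$$D(T,T')=\sup_{x\in A}H(T(x),T'(x)).$$
A parametric problem $x\in T(x,\lambda)$ corresponds to the family
$T_\lambda=T(\cdot,\lambda)$. For $\delta\ge0$, put
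$$\omega_0(\delta)=\delta^\alpha,\qquad
\omega_\ve(\delta)=\min\bigl\{\delta^\alpha,\ \ve^{-(p-1-\beta)/p}\,\delta\bigr\}
\quad(0<\ve\le1).$$
These functions are increasing and concave, vanish at $0$, and satisfy
$\omega_\ve(\delta)\ge\min\{\delta,1\}$.

\begin{definition} (cf. \cite{BR,Pol}) Let $c>0$. A nonempty compact convex set $G$ is called
$(p,c)$-rotund if
$$\tfrac12(z+z')+c|z-z'|^pB\subseteq G,\quad\forall z,z'\in G.$$
We write $\RR$ for the set of all $T:A\to2^A$ such that $\Graph(T)$ is $(p,c)$-rotund
in $\R^{2n}$.
\end{definition}

\begin{remark}\label{R1} Let $T\in\RR$. Then $T$ is rotund in the sense of \cite{HH}, and
it is upper semicontinuous (u.s.c.) because its graph is compact. If $z\in\partial A$, then
$T(z)$ is a singleton, since no interior point of the graph lies over $z$. Hence $T$ is
continuous at every point of $\partial A$. It is continuous on $\inte A$ by the convexity
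of the graph. The sets $E(T,\ve)$ are compact and convex, and $E(T,0)=S(T)$.
\end{remark}

\begin{definition} The body $A$ is of class $C^{1,\beta}$ if it has a unique outer unit
normal $\nn(z)$ at each $z\in\partial A$ and, for some $L>0$,
$$|\nn(z)-\nn(z')|\le L|z-z'|^\beta,\quad\forall z,z'\in\partial A.$$
\end{definition}

For a bounded random vector $Z$, let
$$V_p(Z)=\min_a\Ex|Z-a|^p .$$
Being a minimum of linear functionals, $V_p$ is a concave function of the law of $Z$. By
Minkowski's inequality, $V_p(Z)^{1/p}\le V_p(Z')^{1/p}+r$ whenever $|Z-Z'|\le r$. We also
have $\Ex|Z-\Ex Z|\le2V_p(Z)^{1/p}$. Finally,
$V_2(Z)=\Ex|Z-\Ex Z|^2=\frac12\Ex|Z-Z^*|^2$, where $Z^*$ is an independent copy of $Z$.

\begin{lemma}\label{L1} Let $G$ be $(p,c)$-rotund.
\begin{itemize}
\item[(i)] If $a$ maximizes $\langle\xi,\cdot\rangle$ on $G$, then
$\langle\xi,a-z\rangle\ge2c|\xi||a-z|^p$ for all $z\in G$.
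\item[(ii)] If $Z$ takes its values in $G$, then $\Ex Z+2cV_p(Z)B\subseteq G$.
\end{itemize}
\end{lemma}
\noindent\emph{Proof} For (i), maximize $\langle\xi,\cdot\rangle$ over the ball
$\frac12(a+z)+c|a-z|^pB\subseteq G$. Taking expectations in (i) gives
$\langle\xi,\Ex Z\rangle+2c|\xi|V_p(Z)\le\max_G\langle\xi,\cdot\rangle$ for every $\xi$,
which is (ii). \hfill$\Box$

\begin{lemma}\label{FS} \emph{(Fefferman and Shvartsman \cite[Theorem 1.1]{FS})} Let $F$
assign a nonempty compact convex subset of $\R^n$ to each point of a metric space. Suppose
that the restriction of $F$ to every set of at most $2^n$ points has a selection with
Lipschitz constant at most $K$. Then $F$ has a selection with Lipschitz constant at most
$\gamma_nK$, where $\gamma_n$ depends only on $n$.
\end{lemma}

\begin{lemma}\label{Kak} \emph{(Kakutani \cite{Kak})} Every u.s.c. mapping $T:A\to2^A$ with
nonempty closed convex values has a fixed point.
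\end{lemma}

\section{The main results}
We begin with a relaxed fixed point set, which makes sense for an arbitrary mapping
$U:A\to2^A$. Fix $\ve\in[0,1]$. For $0<\kappa\le1$, let $\Gamma_\kappa(U)$ be the closure of
the set of all points
$$(\Ex X,\ \Ex Y+w),\qquad |w|\le\kappa\bigl(V_p(X,Y)+\ve\bigr),$$
where $(X,Y)$ is a random vector with finitely many values, all in $\Graph(U)$. This set
contains $\Graph(U)$. It is compact, and it is convex by the concavity of $V_p$. Put
$$F_\kappa(U)=\{x\in A:(x,x)\in\Gamma_\kappa(U)\}.$$
Replacing a fixed point by a random point is an idea which appears, for instance, in the
outgoing minimax theorem of Foster and Hart \cite{FH}.

\begin{lemma}\label{L2} The set $F_\kappa(U)$ is nonempty. If $T\in\RR$ and
$\kappa\le\min\{1,2c\}$, then $F_\kappa(T)\subseteq E(T,\ve)$.
\end{lemma}
\noindent\emph{Proof} If $F_\kappa(U)$ were empty, separation would give a vector $\psi$ with
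$\langle\psi,y-x\rangle>0$ on $\Gamma_\kappa(U)$. This fails when $x$ maximizes
$\langle\psi,\cdot\rangle$ on $A$ and $y\in U(x)$. For the second assertion, Lemma
\ref{L1}(ii) gives $\Gamma_\kappa(T)\subseteq\Graph(T)+\{0\}\times\ve B$. \hfill$\Box$

\medskip
The next lemma is the key step. If the values of $T$ are pushed towards $\partial A$, then
\emph{every} relaxed fixed point of the new mapping is close to a relaxed fixed point of
\emph{every} mapping near $T$.

\begin{lemma}\label{L3} Let $A$ be of class $C^{1,\beta}$, $0<\kappa\le1$ and
$\kappa'=2^{-p-2}\kappa$. For every $T:A\to2^A$ and $\delta>0$, there is a mapping
$T^\delta:A\to2^A$ with $D(T,T^\delta)\le\delta$ such that
$$F_{\kappa'}(T^\delta)\subseteq F_\kappa(U)+K\omega_\ve(\delta)B$$
for all $U:A\to2^A$ with $D(T,U)<\delta$. Here $K$ depends only on $A$, $\beta$, $p$ and
$\kappa$.
\end{lemma}
\noindent\emph{Proof} In this proof, $C$ denotes constants depending only on $A$, $\beta$,
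$p$ and $\kappa$.

For each $y\in A$, choose a nearest point $b=b(y)$ of $\partial A$. The ball $y+|b-y|B$ lies
in $A$, so $b=y+|b-y|\nn(b)$. Define
$$P(y)=y+\min\{\delta,|b-y|\}\,\nn(b)\in A,\qquad T^\delta(x)=P(T(x)).$$
Clearly $D(T,T^\delta)\le\delta$. We claim that
\begin{equation}\label{push}
\langle\nn(z),y'-P(y)\rangle\le4L\delta\,|z-P(y)|^\beta
\quad\text{if } z\in\partial A,\ y'\in A,\ |y'-y|\le\delta.
\end{equation}
Indeed, either $P(y)=y+\delta\nn(b)$ or $P(y)=b$, and in both cases
$\langle\nn(b),y'-P(y)\rangle\le0$. So the left side of (\ref{push}) is at most
$2\delta|\nn(z)-\nn(b)|\le2L\delta|z-b|^\beta$. As $P(y)$ lies on the segment $[y,b]$, the
point $b$ is also a nearest boundary point to $P(y)$. Hence $|z-b|\le2|z-P(y)|$, and the
claim follows.

Let $x\in F_{\kappa'}(T^\delta)$ and $0<\rho<d(x,F_\kappa(U))$. We have to show that
$\rho\le C\omega_\ve(\delta)$. Since $\rho\le\diam A$ and
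$\omega_\ve(\delta)\ge\min\{\delta,1\}$, we may assume that $\delta\le\rho$. The differences
$y'-x'$ with $(x',y')\in\Gamma_\kappa(U)$ and $|x'-x|\le\rho$ form a nonempty compact convex
set which does not contain $0$. So there are a unit vector $\psi$ and $\eta\in(0,\rho/2]$
such that
\begin{equation}\label{sep}
\langle\psi,y'-x'\rangle\ge\eta\quad\text{if }(x',y')\in\Gamma_\kappa(U),\ |x'-x|\le\rho.
\end{equation}
By the definition of $F_{\kappa'}(T^\delta)$, there is a random vector $(X,Y)$ with finitely
many values in $\Graph(T^\delta)$ such that $\bar x=\Ex X$ and $\sigma=V_p(X,Y)^{1/p}$ satisfy
\begin{equation}\label{rep}
|\bar x-x|\le\eta,\qquad|\Ex Y-\bar x|\le\kappa'(\sigma^p+\ve)+\eta.
\end{equation}
Write $Y=P(Y_0)$ with $Y_0\in T(X)$, and choose $Y'\in U(X)$ with $|Y'-Y_0|\le\delta$, making
one choice for each value of $(X,Y)$. Then $|Y'-Y|\le2\delta$.

Let $z$ maximize $\langle\psi,\cdot\rangle$ on $A$, so that $\nn(z)=\psi$, and take
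$y_z\in U(z)$. Since $\langle\psi,y_z-z\rangle\le0$, (\ref{sep}) forces $|z-x|>\rho$. Thus
$$R:=|z-\bar x|\ge\frac\rho2,\qquad t:=\frac\rho{4R}\le\frac12.$$
Let the law of $(\tilde X,\tilde Y)$ be the mixture of the law of $(X,Y')$, with weight $1-t$,
and the point mass at $(z,y_z)$, with weight $t$. Put $\tilde V=V_p(\tilde X,\tilde Y)$. We
have $|\Ex\tilde X-x|\le\rho/4+\eta\le\rho$. Applying (\ref{sep}) to the point
$(\Ex\tilde X,\Ex\tilde Y-\kappa(\tilde V+\ve)\psi)$, we get
$$\eta+\kappa(\tilde V+\ve)\le(1-t)\langle\psi,\Ex Y'-\bar x\rangle.$$
The left side is positive, so the factor $1-t$ may be dropped. Now (\ref{push}) and
(\ref{rep}) yield
\begin{equation}\label{up}
\kappa(\tilde V+\ve)\le\kappa'(\sigma^p+\ve)+4L\delta\,\Ex|z-Y|^\beta.
\end{equation}

Next we bound $\tilde V$ from below in two ways. By concavity and Minkowski's inequality,
$$\tilde V\ge\tfrac12V_p(X,Y')\ge2^{-p}\sigma^p-2^{p-1}\delta^p.$$
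By Jensen's inequality in the first component,
$$\tilde V\ge\min_a\bigl\{(1-t)|\bar x-a|^p+t|z-a|^p\bigr\}\ge t(R/2)^p=2^{-p-2}\rho R^{p-1}.$$
Inserting the average of these two bounds in (\ref{up}), we obtain
\begin{equation}\label{main}
\kappa'\bigl(\sigma^p+\ve+\tfrac12\rho R^{p-1}\bigr)\le4L\delta\,\Ex|z-Y|^\beta+2^{p-2}\delta^p.
\end{equation}
Let $W=\max\{R,\sigma,\ve^{1/p}\}$. Then $\eta\le\rho/2\le W\le C$, and the left side of
(\ref{main}) is at least $\frac12\kappa'\rho W^{p-1}$. It follows from (\ref{rep}) that
$$\Ex|z-Y|\le R+|\bar x-\Ex Y|+2\sigma\le CW,$$
and so $\Ex|z-Y|^\beta\le CW^\beta$. Also $\delta^p\le\delta(2W)^{p-1}\le C\delta W^\beta$,
because $p-1\ge\beta$. Therefore
$$\rho\,W^{p-1-\beta}\le C\delta.$$
Since $W\ge\rho/2$, this gives $\rho\le C\delta^\alpha$. Since $W\ge\ve^{1/p}$, it gives
$\rho\le C\ve^{-(p-1-\beta)/p}\delta$ when $\ve>0$. Hence $\rho\le C\omega_\ve(\delta)$.
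\hfill$\Box$

\begin{theorem}\label{T1} Let $A\subset\R^n$ be a convex body of class $C^{1,\beta}$ and
$c>0$. There is a constant $K$, depending only on $A$, $\beta$, $p$ and $c$, with the
following property. For every $\ve\in[0,1]$ there is a mapping $s_\ve:\RR\to A$ such that
$$s_\ve(T)\in E(T,\ve),\qquad|s_\ve(T)-s_\ve(T')|\le K\omega_\ve(D(T,T')),
\quad\forall T,T'\in\RR.$$
In particular, $S(\cdot)$ has a selection on $\RR$ which is H\"older continuous with exponent
$1/(p-\beta)$. This selection is Lipschitz if $p=2$ and $\beta=1$.
\end{theorem}
\noindent\emph{Proof} Write $\omega=\omega_\ve$, $\kappa_1=\min\{1,2c\}$ and
$\kappa_N=2^{-p-2}\kappa_{N-1}$. We prove the following statement by induction on $N$, with
constants $K_N$ depending only on $N$, $A$, $\beta$, $p$ and $c$.

\smallskip
\emph{Let $\mathcal M\subseteq\RR$ be a nonempty set of at most $N$ mappings, with diameter
$\Delta$. Then there is $U:A\to2^A$ such that $D(U,T)\le3N\Delta$ for all $T\in\mathcal M$ and,
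for each $x\in F_{\kappa_N}(U)$, there are points $s(T)\in E(T,\ve)$ with}
$$|s(T)-x|\le K_N\omega(\Delta),\qquad|s(T)-s(T')|\le K_N\omega(D(T,T')),
\quad\forall T,T'\in\mathcal M.$$

If $\mathcal M=\{T\}$, we take $U=T$ and $s(T)=x$, and use Lemma \ref{L2}. Otherwise, join two
members of $\mathcal M$ by an edge when their distance is less than $\Delta/N$. Two members at
distance $\Delta$ are not connected by a path. Hence $\mathcal M$ splits into nonempty sets
$\mathcal M_1$ and $\mathcal M_2$ whose mutual distance is at least $\Delta/N$. Let $U_1$ and
$U_2$ be the mappings given for them by the statement for $N-1$. Fix $T_*\in\mathcal M$, and put
$\delta=(3N-1)\Delta$ and $U=T_*^\delta$. Then $D(U,T)\le3N\Delta$ on $\mathcal M$, and
$D(T_*,U_i)\le(3N-2)\Delta<\delta$.

Let $x\in F_{\kappa_N}(U)$. Lemma \ref{L3}, with $\kappa=\kappa_{N-1}$ and constant $K^*$,
gives $x_i\in F_{\kappa_{N-1}}(U_i)$ such that
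$$|x_i-x|\le K^*\omega(\delta)\le3NK^*\omega(\Delta),\qquad i=1,2.$$
Define $s$ on $\mathcal M_i$ by applying the statement for $N-1$ to $x_i$. Then
$|s(T)-x|\le K'\omega(\Delta)$ on $\mathcal M$, where $K'=K_{N-1}+3NK^*$. For
$T\in\mathcal M_1$ and $T'\in\mathcal M_2$, it follows that
$$|s(T)-s(T')|\le2K'\omega(\Delta)\le2NK'\omega(D(T,T')).$$
So the statement holds with $K_N=2NK'$.

By Lemma \ref{L2}, a point $x\in F_{\kappa_N}(U)$ always exists. Moreover,
$\omega(D(\cdot,\cdot))$ is a metric on $\RR$. We take $N=2^n$ and apply Lemma \ref{FS} to
$E(\cdot,\ve)$ on this metric space. \hfill$\Box$

\begin{remark}\label{R2} Applied to $\Graph(T)$ and the diagonal, \cite[Theorem 3.1]{BR} gives
$H(S(T),S(T'))\le KD(T,T')^{1/p}$ on $\RR$. The Steiner point then gives a selection with the
same exponent, as in \cite[Remark 3.1]{BR}. For general intersections with $p=2$, the exponent
$1/2$ cannot be improved even when the intersections are singletons
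\cite[Remarks 3.3 and 3.4]{BR}. The gain in Theorem \ref{T1} comes from (\ref{push}), which
uses the fact that the perturbed mapping also takes its values in $A$.
\end{remark}

In \cite[Theorem 3.1]{HH} only the unperturbed mapping is rotund. The next theorem gives a
rate in that situation.

\begin{theorem}\label{T2} Let $A\subset\R^n$ be a convex body of class $C^{1,\beta}$ and
$T\in\RR$. There is a constant $K$, which may depend on $T$, such that
$$S(T)\subseteq S(T')+KD(T,T')^{1/(p-\beta)}B$$
for every u.s.c. mapping $T':A\to2^A$ with nonempty closed convex values.
\end{theorem}
\noindent\emph{Proof} Let $\delta=D(T,T')$ and $x_0\in S(T)$. The set $S(T')$ is nonempty by
Lemma \ref{Kak}, so it suffices to consider small $\delta$.

Case 1. $S(T)$ has more than one point. Here we follow the argument of \cite{HH}. The midpoint
$a$ of two distinct fixed points satisfies $a+rB\subseteq T(a)$ for some $r>0$. For
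$\delta\le r$, let $x=x_0+(\delta/r)(a-x_0)$. The convexity of the graph gives
$x+\delta B\subseteq T(x)\subseteq T'(x)+\delta B$. Comparing support functions, we get
$x\in T'(x)$, and $|x-x_0|\le(\delta/r)\diam A$.

Case 2. $S(T)=\{x_0\}$. Then the diagonal misses the interior of $\Graph(T)$. By separation,
there is a unit vector $\phi$ with $\langle\phi,y-x\rangle\ge0$ on the graph. Equality holds at
$(x_0,x_0)$, so Lemma \ref{L1}(i) gives
\begin{equation}\label{lyap}
\langle\phi,y-x\rangle\ge2c|x-x_0|^p,\quad\forall(x,y)\in\Graph(T).
\end{equation}
If $x$ maximizes $\langle\phi,\cdot\rangle$ on $A$, then (\ref{lyap}) shows that $x=x_0$. Thus
$x_0\in\partial A$ and $\phi=\nn(x_0)$. By Remark \ref{R1}, $T(z)=\{g(z)\}$ for
$z\in\partial A$, with $g$ continuous. Since $\langle\nn(z),g(z)-z\rangle\le0$, we have
$$2c|z-x_0|^p\le\langle\nn(x_0)-\nn(z),g(z)-z\rangle\le L|z-x_0|^\beta|g(z)-z|,$$
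and so
\begin{equation}\label{bd}
|z-x_0|\le\Bigl(\frac L{2c}\,|g(z)-z|\Bigr)^\alpha,\quad\forall z\in\partial A.
\end{equation}
Fix $a\in\inte A$ and $b\in T(a)$. By (\ref{lyap}), $\mu:=\langle\phi,b-a\rangle>0$. The formula
$$g((1-t)z+ta)=(1-t)g(z)+tb,\qquad z\in\partial A,\ t\in[0,1],$$
extends $g$ to a continuous selection of $T$ on $A$. The mapping
$x\mapsto T'(x)\cap(g(x)+\delta B)$ has a closed graph and nonempty convex values. By Lemma
\ref{Kak}, it has a fixed point $x=(1-t)z+ta$. Then $x\in S(T')$ and
$$|(1-t)(g(z)-z)+t(b-a)|\le\delta.$$
Taking the inner product with $\phi$ and using (\ref{lyap}), we get $t\le\delta/\mu$. Hence
$|g(z)-z|\le\delta+2(\delta/\mu)\diam A$ and $|x-z|\le(\delta/\mu)\diam A$. Together with
(\ref{bd}), this gives $|x-x_0|\le K\delta^\alpha$. \hfill$\Box$

\medskip
We now construct examples which match these estimates. Let $n\ge2$ and $q=1+\beta$. Write
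$x=(u,h)\in\R^{n-1}\times\R$, let $u_1$ be the first coordinate of $x$, and put
$$A_\beta=\{x:\varphi(x)\le0\},\qquad\varphi(u,h)=|u|^q+h^2-h.$$
On $A_\beta$ we have $|x|^2\le h\le1$. The gradient of $\varphi$ is $\beta$-H\"older on bounded
sets and does not vanish on $\partial A_\beta$, so $A_\beta$ is of class $C^{1,\beta}$. Since
$\varphi$ is strongly convex on $B$ and Lipschitz on $2B$, the body $A_\beta$ is
$(2,c_A)$-rotund for some $c_A>0$. Note that $A_1$ is a Euclidean ball.

\begin{lemma}\label{L4} For sufficiently small $\tau\in(0,1/10]$, the mapping
$$f(x)=\bigl(u-10\tau|x|^{p-q}u,\ h-\tau|x|^p\bigr)$$
(with $|x|^0=1$) sends $A_\beta$ into itself, and $\Lip(f-{\rm id})\le1/4$ on $A_\beta$. If
$p>q$, then there are also $\rho_0\in(0,1)$, mappings $e_k:A_\beta\to\R^n$ and vectors
$\psi_k\in2B$, $k=0,1,\dots$, such that, with $\rho_k=2^{-k}\rho_0$,
\begin{itemize}
\item[(i)] $f+e_k$ sends $A_\beta$ into itself;
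\item[(ii)] $\sup|e_k|\le\frac14\,2^{-k(p-\beta)}$ and $\sum_k\Lip(e_k)\le\frac14$;
\item[(iii)] $\langle\psi_k,f(x)+e_k(x)-x\rangle\ge\frac\tau4|x|^p+\rho_k^{p-1}(\rho_k-4u_1)$
for all $x\in A_\beta$.
\end{itemize}
\end{lemma}
\noindent\emph{Proof} The mapping $f-{\rm id}$ is $\tau$ times a fixed Lipschitz mapping on $B$.
For $x\in A_\beta$, the inequality $(1-s)^q\le1-s$ on $[0,1]$ gives
$$\varphi(f(x))\le\varphi(x)-10\tau|x|^{p-q}|u|^q+\tau|x|^p(1-2h+\tau|x|^p).$$
If $h\ge3/4$, no term on the right is positive. If $h\le3/4$, then
$h\le4(h-h^2)=4(|u|^q-\varphi(x))$, and so $|x|^q\le|u|^q+h\le5(|u|^q-\varphi(x))$. The last
term is then at most $10\tau|x|^{p-q}(|u|^q-\varphi(x))$, whence
$\varphi(f(x))\le(1-10\tau|x|^{p-q})\varphi(x)\le0$.

Now let $p>q$. By Young's inequality there is $C_1=C_1(p,\beta)$ such that
\begin{equation}\label{young}
40\rho^\beta s^{p-\beta}\le\tfrac12s^p+C_1\rho^p,\quad\forall\rho,s\ge0.
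\end{equation}
We require $\tau C_1\le1$ and put $M=24/\tau$. For $\rho>0$ with $4\rho^\beta\le1$, define
$$z=(\rho,0,\dots,0,2\rho^q)\in A_\beta,\qquad\psi=(4\rho^\beta,0,\dots,0,-1),$$
$$\chi(x)=\min\Bigl\{1,\max\Bigl\{0,2-\frac{|x|}{M\rho}\Bigr\}\Bigr\},\qquad
\theta=\rho^{p-q}\chi,\qquad e=\theta\,(z-f).$$
Then $f+e=(1-\theta)f+\theta z$ sends $A_\beta$ into itself. On the support of $\chi$ we have
$|z-f|\le C\rho$, with $C$ independent of $\rho$. Hence $\sup|e|\le C\rho^{p-\beta}$ and, after
enlarging $C$, $\Lip(e)\le C\rho^{p-q}$. Let $e_k$ and $\psi_k$ be $e$ and $\psi$ for
$\rho=\rho_k$. Then (i) holds, and (ii) holds if $\rho_0$ is small.

To prove (iii), let $w$ be the first coordinate of $x-f(x)$, so that
$|w|\le10\tau|x|^{p-\beta}$. We have
$$\langle\psi,f(x)-x\rangle=\tau|x|^p-4\rho^\beta w,\qquad\langle\psi,z\rangle=2\rho^q,\qquad
\langle\psi,f(x)\rangle\le4\rho^\beta(u_1-w).$$
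Using (\ref{young}) and $\theta\rho^\beta=\chi\rho^{p-1}$, we obtain
\begin{align*}
\langle\psi,f(x)+e(x)-x\rangle
&\ge\tau|x|^p-4(1-\theta)\rho^\beta w+\chi\rho^{p-1}(2\rho-4u_1)\\
&\ge\tfrac\tau2|x|^p-\rho^p+\chi\rho^{p-1}(2\rho-4u_1)\\
&=\tfrac\tau2|x|^p+\rho^{p-1}(\rho-4u_1)-(1-\chi)\rho^{p-1}(2\rho-4u_1).
\end{align*}
If $\chi(x)<1$, then $|x|>M\rho$, and so
$\rho^{p-1}|2\rho-4u_1|\le6\rho^{p-1}|x|\le6M^{1-p}|x|^p\le\frac\tau4|x|^p$. This gives (iii).
\hfill$\Box$

\begin{theorem}\label{T3} Let $n\ge2$, $p\ge2$, $0<\beta\le1$ and $A=A_\beta$. There are
constants $c,c_0\in(0,1)$ and two families $T_\lambda,\tilde T_\lambda\in\RR$,
$\lambda\in[0,1]$, both $1$-Lipschitz in $\lambda$ with respect to $D$, such that
$T_0=\tilde T_0$, $S(T_0)=\{0\}$ and the following hold.
\begin{itemize}
\item[(i)] $d(0,S(T_{\lambda_k}))\ge c_0\lambda_k^{1/(p-\beta)}$ for
$\lambda_k=2^{-k(p-\beta)}$, $k=0,1,\dots$.
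\item[(ii)] If $0\le\ve\le c_0$ and $s(\lambda)\in E(T_\lambda,\ve)$ for all $\lambda\in[0,1]$,
then
$$\sup_{|\lambda-\lambda'|\le\delta}|s(\lambda)-s(\lambda')|\ge c_0\,\omega_\ve(\delta),
\quad\forall\delta\in(0,1].$$
\item[(iii)] $H(S(\tilde T_\lambda),S(T_0))\ge\frac12\lambda^{1/p}$ for all $\lambda\in[0,1]$.
\end{itemize}
\end{theorem}
\noindent\emph{Proof} Take $f$ and $e_k$ from Lemma \ref{L4}. In the remaining case $p=q=2$,
put $e_k=0$. Define $e^\lambda$ by $e^0=0$, $e^{\lambda_k}=e_k$, and linear interpolation on
each interval $[\lambda_{k+1},\lambda_k]$. By Lemma \ref{L4},
\begin{equation}\label{lip}
\sup|e^\lambda-e^{\lambda'}|\le|\lambda-\lambda'|,
\end{equation}
the mapping $f_\lambda=f+e^\lambda$ sends $A$ into itself, and
$|f_\lambda(x)-f_\lambda(x')|\ge\frac12|x-x'|$. We shall enlarge the graphs of all the
$f_\lambda$ to rotund sets simultaneously, so that (\ref{lip}) is preserved.

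Step 1. The construction. For a Borel probability measure $\nu$ on $A$, write
$\nu(g)=\int g\,d\nu$ and
$$\bar\nu=\int\xi\,d\nu(\xi),\qquad m(\nu)=\int|\xi|^p\,d\nu(\xi)\le1,\qquad
\var(\nu)=\int|\xi-\bar\nu|^2\,d\nu(\xi).$$
Let $g_k=e_k-e_k(0)$. For $x,y\in\R^n$, put
\begin{align*}
r(\nu,x,y)&=|x-\bar\nu|+|y-\nu(f)|,\\
\Theta(\nu,x,y)&=m(\nu)-|x|^p+\nu(|f|^p)-|y|^p+\sum_k\bigl(\nu(|g_k|^p)-|\nu(g_k)|^p\bigr).
\end{align*}
The series converges uniformly in $\nu$. The function $r$ is convex, $\Theta$ is concave, and
both are continuous when the measures carry the weak topology. For a small $\gamma>0$, let
$$\mathcal K=\{(\nu,x,y):r(\nu,x,y)\le\gamma\Theta(\nu,x,y)\},\qquad
G_\lambda=\{(x,\,y+\nu(e^\lambda)):(\nu,x,y)\in\mathcal K\}.$$

If $g(0)=0$ and $\Lip(g)=l$, then $\nu(|g|^p)\le l^pm(\nu)$, and Taylor's formula for
$|\cdot|^p$ on $lB$ gives $\nu(|g|^p)-|\nu(g)|^p\le p^2l^p\var(\nu)$. We apply these
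inequalities to ${\rm id}$, $f$ and the $g_k$. Since also $|x|^p\ge|a|^p-p|x-a|$ for $a\in B$,
we get
$$\Theta\le Cm(\nu),\qquad\Theta\le C\var(\nu)+pr,$$
with $C$ depending only on $p$. So we can fix $\gamma$ such that
\begin{equation}\label{small}
r\le\frac\tau{24}\,m(\nu)\quad\text{and}\quad r\le\frac{c_A}2\var(\nu)
\qquad\text{on }\mathcal K.
\end{equation}
In particular, $\mathcal K$ and $G_\lambda$ are compact and convex. The variance of $f_\lambda$
under $\nu$ is at least $\frac14\var(\nu)$. By Lemma \ref{L1}(ii) for the $(2,c_A)$-rotund set
$A$, the balls of radius $\frac12c_A\var(\nu)$ around $\bar\nu$ and $\nu(f_\lambda)$ lie in $A$.
Hence (\ref{small}) gives $G_\lambda\subseteq A\times A$. Taking $\nu$ to be the point mass at
$x$, we see that $(x,f_\lambda(x))\in G_\lambda$ for every $x\in A$. Thus $G_\lambda$ is the
graph of a mapping $T_\lambda:A\to2^A$ with nonempty values. As $\mathcal K$ does not depend on
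$\lambda$, (\ref{lip}) implies $D(T_\lambda,T_{\lambda'})\le|\lambda-\lambda'|$.

Step 2. Rotundity. Let $(\nu,x,y),(\nu',x',y')\in\mathcal K$ and
$$\Sigma=|x-x'|^p+|y-y'|^p+\sum_k|\nu(g_k)-\nu'(g_k)|^p.$$
Clarkson's inequality \cite{Cla} states that
$|\frac{a+b}2|^p+|\frac{a-b}2|^p\le\frac12(|a|^p+|b|^p)$. It shows that
$\gamma\Theta-r\ge2^{-p}\gamma\Sigma$ at the midpoint of the two triples. Now $\Sigma$ is
bounded, and $\gamma\Theta-r$ is Lipschitz in $(x,y)$ on bounded sets, uniformly in $\nu$. So
there is $c_1>0$ such that the midpoint stays in $\mathcal K$ when its $(x,y)$-component is moved
by at most $c_1\Sigma$. On the other hand, $\nu(e^\lambda)-\nu'(e^\lambda)$ is zero or a convex
combination of two of the vectors $\nu(g_k)-\nu'(g_k)$. Therefore the two corresponding points
of $G_\lambda$ are at distance at most $3\Sigma^{1/p}$. It follows that every $G_\lambda$ is
$(p,2c)$-rotund for $c=3^{-p}\min\{c_1,1\}/2$.

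Step 3. Location of the approximate solutions. Let $x\in E(T_\lambda,\ve)$. Then there is
$(\nu,x,y)\in\mathcal K$ with $|y+\nu(e^\lambda)-x|\le\ve$, and so
\begin{equation}\label{mean}
|\nu(f_\lambda)-\bar\nu|\le\ve+r.
\end{equation}
Suppose that $\lambda=0$. The last coordinate of $\bar\nu-\nu(f)$ is $\tau m(\nu)$. By
(\ref{small}) and (\ref{mean}), we get $m(\nu)\le2\ve/\tau$ and
$|x|\le|\bar\nu|+r\le2m(\nu)^{1/p}$. Thus
\begin{equation}\label{zero}
E(T_0,\ve)\subseteq2(2\ve/\tau)^{1/p}B,\qquad S(T_0)=\{0\}.
\end{equation}
Suppose that $p>q$ and $\lambda=\lambda_k$. Integrating Lemma \ref{L4}(iii) with respect to
$\nu$, and using (\ref{mean}) and $|x-\bar\nu|\le r$, we find that the first coordinate $u_1$ of
$x$ satisfies
$$2(\ve+r)\ge\tfrac\tau4m(\nu)+\rho_k^{p-1}(\rho_k-4u_1)-4r.$$
By (\ref{small}), this gives $2\ve\ge\rho_k^{p-1}(\rho_k-4u_1)$. Hence
\begin{equation}\label{far}
|x|\ge\rho_k/8\quad\text{if }x\in E(T_{\lambda_k},\ve)\text{ and }\ve\le\rho_k^p/4.
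\end{equation}

Step 4. Proof of (i) and (ii) for $p>q$. Since $\rho_k=\rho_0\lambda_k^\alpha$, assertion (i)
follows from (\ref{far}). By (\ref{zero}) and (\ref{far}), there is $c_2>0$ such that every
selection $s(\lambda)\in E(T_\lambda,\ve)$ satisfies
$$|s(\lambda_k)-s(0)|\ge\rho_k/16\quad\text{whenever }\ve\le c_2\rho_k^p.$$
Let $\ve\le\min\{1,c_2\rho_0^p\}$ and $0<\delta\le1$. Let $k$ be the largest index with
$\lambda_k\ge\delta$ and $c_2\rho_k^p\ge\ve$. By maximality,
$\rho_k\le C\max\{\delta^\alpha,\ve^{1/p}\}$, with $C$ independent of $\delta$ and $\ve$. Divide
$[0,\lambda_k]$ into at most $2\lambda_k/\delta$ intervals of length at most $\delta$. Over one
of them, the increment of $s$ has norm at least
$$\frac{\delta\rho_k}{32\lambda_k}=\frac{\rho_0^{p-\beta}}{32}\cdot\frac\delta{\rho_k^{p-1-\beta}}
\ge\frac{c_0\,\delta}{\max\{\delta^\alpha,\ve^{1/p}\}^{p-1-\beta}}=c_0\,\omega_\ve(\delta),$$
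provided that $c_0$ is small.

Step 5. The second family. Let $a=(0,1)\in A$ and
$$\tilde T_\lambda(x)=\bigl(1-\tfrac\lambda2\bigr)T_0(x)+\tfrac\lambda2a.$$
This family is $1$-Lipschitz because $\diam A\le2$. The graph of $\tilde T_\lambda$ is the image
of $G_0$ under a $1$-Lipschitz affine bijection with $2$-Lipschitz inverse, so
$\tilde T_\lambda\in\RR$. For $\lambda>0$, let $h\in(0,1)$ solve
$(1-\frac\lambda2)\tau h^p=\frac\lambda2(1-h)$. Since $f(0,h)=(0,h-\tau h^p)\in T_0(0,h)$, we
have $(0,h)\in S(\tilde T_\lambda)$. Either $h\ge1/2$ or $h^p\ge\lambda/4$. In both cases
$h\ge\frac12\lambda^{1/p}$, which proves (iii).

Finally, let $p=q=2$, so that $\alpha=1$ and $\omega_\ve(\delta)=\delta$. In this case we replace
$T_\lambda$ by $\tilde T_\lambda$. Its values lie in $\{h\ge\lambda/2\}$, which gives (i).
Together with (\ref{zero}), this also gives $|s(1)-s(0)|\ge1/8$ for small $\ve$, and (ii) follows
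by subdividing $[0,1]$. \hfill$\Box$

\begin{remark} Parts (i), (ii) and (iii) show, respectively, that the estimates in Theorem
\ref{T2}, Theorem \ref{T1} and Remark \ref{R2} are optimal on $A_\beta$ up to constant factors.
By Remark \ref{R1}, both families satisfy the hypotheses of Theorems 3.1 and 3.2 of \cite{HH} at
every $\lambda$. Since $p$ is arbitrary, those hypotheses guarantee no positive H\"older
exponent, even for Lipschitz families on a disc. Letting $\beta\to0$, we also see that no
exponent larger than $1/p$ works for selections on all convex bodies.
\end{remark}

\section{Applications}
\subsection{H\"older responses in generalized Stackelberg equilibrium problems}
We consider the model of \cite[Section 4.1]{HH}. The leader chooses $\lambda$ in a nonempty
compact set $\Lambda\subset\R^N$, the follower responds with a fixed point of
$T_\lambda:A\to2^A$, and the leader's loss is $\ell(\lambda,x)$. When the leader is restricted to
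a nonempty compact set $Q\subseteq\Lambda$, such as a finite grid, the optimal value is
$$v(Q)=\inf\{\ell(\lambda,x):\lambda\in Q,\ x\in S(T_\lambda)\}.$$

\begin{theorem} Let $A$ be of class $C^{1,\beta}$ and $T_\lambda\in\RR$ for all
$\lambda\in\Lambda$. Assume that $\lambda\mapsto T_\lambda$ is Lipschitz with respect to $D$, and
that $\ell$ is Lipschitz. Then
\begin{itemize}
\item[(i)] the follower has a response $x(\lambda)\in S(T_\lambda)$ which is H\"older continuous
with exponent $\alpha$;
\item[(ii)] $0\le v(Q)-v(\Lambda)\le KH(Q,\Lambda)^\alpha$, with $K$ independent of $Q$.
\end{itemize}
For $n\ge2$ and $A=A_\beta$, the exponent $\alpha$ cannot be increased in either assertion.
\end{theorem}
\noindent\emph{Proof} For (i), take $x(\lambda)=s_0(T_\lambda)$ from Theorem \ref{T1}. The set
$\{(\lambda,x):\lambda\in\Lambda,\ x\in S(T_\lambda)\}$ is compact, so $v(\Lambda)$ is attained
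at some $(\lambda^*,x^*)$. Choose $\lambda\in Q$ with $|\lambda-\lambda^*|\le H(Q,\Lambda)$.
Theorem \ref{T2} for $T=T_{\lambda^*}$ gives $x\in S(T_\lambda)$ with
$|x-x^*|\le K'H(Q,\Lambda)^\alpha$, and (ii) follows.

The optimality in (i) is Theorem \ref{T3}(i). For (ii), use the same family with
$\Lambda=\{0,\lambda_0,\lambda_1,\dots\}$, $Q=\{\lambda_0,\dots,\lambda_k\}$ and
$\ell(\lambda,x)=|x|$. Then $H(Q,\Lambda)=\lambda_k$, $v(\Lambda)=0$ and
$v(Q)\ge c_0\lambda_k^\alpha$. \hfill$\Box$

\subsection{A rate of lower semicontinuity for vector quasi-equilibrium problems}
Let $\Omega$ and $\mathcal Y$ be normed spaces, let $\mathcal C\subseteq\mathcal Y$ be a closed
set with nonempty interior, and let $\Phi:A\times A\times\Omega\to2^{\mathcal Y}$. For a
constraint mapping $T$ with closed values, the solution set of the problem (SQEP) of
\cite{AK,HH} is
$$M(\mu,T)=\{x\in S(T):\Phi(x,y,\mu)\subseteq\mathcal Y\setminus(-\inte\mathcal C),\
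\forall y\in T(x)\}.$$
The following is a quantitative counterpart of \cite[Theorem 4.3]{HH}.

\begin{theorem} Let $A$ be of class $C^{1,\beta}$, $T\in\RR$, $\mu_0\in\Omega$ and
$x_0\in S(T)$. Assume that
\begin{itemize}
\item[(i)] $\Phi$ is u.s.c. at every point of $A\times A\times\{\mu_0\}$;
\item[(ii)] $\Phi(x_0,y,\mu_0)\subseteq\mathcal Y\setminus(-\mathcal C)$ for all $y\in T(x_0)$.
\end{itemize}
Then there is $K>0$ such that $d(x_0,M(\mu,T'))\le KD(T,T')^\alpha$ whenever $T':A\to2^A$ is
u.s.c. with nonempty closed convex values and $\|\mu-\mu_0\|+D(T,T')$ is sufficiently small. For
$n\ge2$ and $A=A_\beta$, the exponent $\alpha$ cannot be increased.
\end{theorem}
\noindent\emph{Proof} The set $\mathcal Y\setminus(-\mathcal C)$ is open and $T(x_0)$ is compact.
So there is $\eta>0$ such that $\Phi(x,y,\mu)\subseteq\mathcal Y\setminus(-\mathcal C)$ whenever
$|x-x_0|$, $d(y,T(x_0))$ and $\|\mu-\mu_0\|$ are less than $\eta$. Let $\delta=D(T,T')$. Theorem
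\ref{T2} gives $x\in S(T')$ with $|x-x_0|\le K\delta^\alpha$. Since
$T'(x)\subseteq T(x)+\delta B$ and $T$ is u.s.c., we have $d(y,T(x_0))<\eta$ for all
$y\in T'(x)$ when $\delta$ is small. Hence $x\in M(\mu,T')$.

For the last assertion, take $\mathcal Y=\R$, $\mathcal C=[0,\infty)$ and $\Phi\equiv\{1\}$. Then
$M(\mu,T')=S(T')$, and Theorem \ref{T3}(i) applies. \hfill$\Box$

\end{document}
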